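\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={40pc,650pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\al}{\boldsymbol{\alpha}}

\begin{document}

\title[The inf-sup formula for the multispecies Curie-Weiss model]{Validity of the inf-sup formula and rigidity of phase boundaries in the non-convex multispecies Curie-Weiss model}
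\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inf-sup formula recently proposed for the pressure of the non-convex multispecies Curie-Weiss model, and its analogue for any splitting of the interaction into an attractive and a repulsive part. The formula is always an upper bound. For every non-degenerate bounded spin law and every irreducible indefinite interaction, at low temperature each splitting fails in some external field. For Ising spins and irreducible interactions, we give an explicit necessary and sufficient condition for the formula to hold in all fields. For instance, the proposed formula holds in all fields for the bipartite Ising ferromagnet exactly when $\beta\le2$ if the two species have different sizes, and exactly when $\beta\le3$ if they have the same size. The proof rests on a rigidity theorem for irreducible Ising models: a first-order phase boundary is either the mirror of a symmetry exchanging two species, or the jumps of the magnetization across it span the whole space.
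\end{abstract}

\maketitle

\section{Introduction}

The Curie-Weiss model is the basic solvable example of a ferromagnetic phase transition \cite{EN}. In its multispecies version the spins are divided into $K$ groups, and the coupling between two spins depends only on their groups. The pressure for two groups was obtained in \cite{GC}, and fluctuations were studied in \cite{FC,KLSS} under a positivity assumption on the interaction matrix. When the matrix is indefinite, the pressure is naturally a saddle value. Formulas of min-max type for bipartite and multipartite ferromagnets appear in \cite{BGG,GT}. For spin glasses, variational formulas in the non-convex case are much more delicate; see \cite{Mourrat,CIM,BM}.

Camilli, Mingione and Osabutey \cite{CMO} considered an arbitrary symmetric interaction. They split it along its eigenspaces and interpolate in the repulsive part only. This gives an upper bound on the pressure, with an infimum over the repulsive directions placed outside a supremum over the attractive ones. Their Theorem 3.1 states that this bound is the limiting pressure. The order is appealing, since every value of the outer variable certifies an upper bound. The opposite order is always correct, by the minimax principle of Bogolyubov Jr.\ \cite{Bog}. Bru and de Siqueira Pedra \cite{BP} observed, for lattice fermions, that the two orders can give different values, and both values arise as Kac limits \cite{BPR}. To our knowledge, the interactions for which they agree have not been determined.

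The aim of this work is to answer the following question: \emph{for which interactions does the inf-sup formula give the pressure in every external field, and can a different splitting repair it?} We first show that Theorem 3.1 of \cite{CMO} does not hold as stated. For every non-degenerate bounded spin law and every irreducible indefinite interaction, no splitting works in all fields at low temperature. We then give a complete answer for Ising spins. Consider an irreducible model that is not convex. If the species have distinct sizes, some splitting works in all fields exactly when the model has no phase coexistence in any field. Pairs of symmetric species produce the only exceptions, and these persist up to an explicit tricritical threshold.

The main step is a rigidity theorem for Ising spins, valid for irreducible matrices of any signature. It says that a linear combination of the magnetizations can stay continuous across a first-order phase boundary only if the boundary is the mirror of a reflection symmetry. We prove it with Ax's theorem on functional transcendence \cite{Ax}. Wang \cite{Wang} used that theorem to show that homoscedastic Gaussian mixtures have finitely many modes (see also \cite{Okuno}), and we borrow his argument for an auxiliary finiteness lemma. For phase boundaries we need to analyse the case of equality in Ax's bound.

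Section 2 introduces the model and the inf-sup formula. Section 3 states the results and Section 4 proves them. Section 5 lists what remains open. The Appendix collects the technical tools.

\section{Model Description and Definitions}

Let $\rho$ be a probability measure on $[-1,1]$ that is not a point mass. We divide $N$ spins with prior $\rho$ into $K$ species of sizes $N_p$, with $N_p/N\to\alpha_p>0$, and set $\al=\diag(\alpha_p)_{p\le K}$. Let $m_N\in[-1,1]^K$ be the vector of the empirical means of the species. For a symmetric matrix $J$ and $h\in\R^K$, the Hamiltonian is
\begin{equation}
H_N=-\frac N2(m_N,\Delta m_N)-N(g,m_N),\qquad \Delta=\al J\al,\qquad g=\al h,
\end{equation}
and the pressure is $p_N=\frac1N\log\int e^{-H_N}d\rho^{\otimes N}$. We refer to $g$ as the field.

Let $\Lambda(u)=\log\int e^{us}d\rho(s)$ and let $I$ be its Legendre transform. For a symmetric matrix $C$ we define
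\begin{equation}
F_C(x)=\sum_{p=1}^K\alpha_pI(x_p)-\frac12(x,Cx),\qquad P_C(g)=\max_{x\in[-1,1]^K}\big[(g,x)-F_C(x)\big].
\end{equation}
The theorems of Cram\'er and Varadhan \cite{DZ} give $p_N\to P_\Delta(g)$. We denote the set of maximizers by $\M_C(g)$ and call its elements \emph{phases}. A \emph{jump} of $C$ is a difference of two distinct phases in the same field. The map $g\mapsto\M_C(g)$ has closed graph, and $P_C$ is convex and Lipschitz, with subdifferential $\partial P_C(g)=\conv\M_C(g)$.

The \emph{blocks} of $C$ are the connected components of the graph with edges $\{p,q\}$ such that $C_{pq}\ne0$. We call $C$ \emph{irreducible} if it has one block. The set $\M_C(g)$ is the product of the sets of phases of the blocks. The normalization $\sum_p\alpha_p=1$ plays no role in our theorems, so they apply to each block separately.

\begin{defn}
A \emph{splitting} of $\Delta$ is a pair $(A,B)$ of positive semidefinite matrices with $\Delta=A-B$. We associate with it
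\begin{align}
\Phi(z,y)&=\frac12(z,Bz)-\frac12(y,Ay)+\sum_{p=1}^K\alpha_p\Lambda\Big(\frac{(g+Ay-Bz)_p}{\alpha_p}\Big),\\
U(g)&=\inf_{z\in\R^K}\sup_{y\in\R^K}\Phi(z,y).
\end{align}
The splitting is \emph{exact} if $U(g)=P_\Delta(g)$ for every $g\in\R^K$.
\end{defn}

Let $\Delta_+\succeq0$ and $\Delta_-\preceq0$ be the positive and negative spectral parts of $\Delta$. For the \emph{spectral splitting} $(\Delta_+,-\Delta_-)$, the quantity $U(g)$ is the right-hand side of \cite[Theorem 3.1]{CMO}.

For Ising spins, $\rho=\frac12(\delta_{-1}+\delta_1)$, one has
\begin{equation}\label{eq:I}
I(x)=x\arctanh x+\tfrac12\log(1-x^2),\qquad I'(x)=\arctanh x,\qquad I''(x)=\frac1{1-x^2}.
\end{equation}
Since $I'$ diverges at $\pm1$, every phase lies in $(-1,1)^K$ and satisfies $\nabla F_C(x)=g$. The next two definitions concern Ising spins.

\begin{defn}
A \emph{twin mode} of $C$ is a vector $n=e_p+\epsilon e_q$, with $p\ne q$ and $\epsilon=\pm1$, such that $\alpha_p=\alpha_q$ and $Cn=\lambda\al n$ for some $\lambda>1$. We call $\lambda$ its \emph{strength}, and we identify $n$ with $-n$.
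\end{defn}

For $C=\Delta$ this means that $\alpha_p=\alpha_q$, $J_{pp}=J_{qq}$, $J_{pr}=-\epsilon J_{qr}$ for $r\neq p,q$, and $\lambda=\alpha_p(J_{pp}+\epsilon J_{pq})>1$. The reflection $R_nx=x-(n,x)n$ exchanges the two species, up to sign, and leaves $F_C$ invariant.

\begin{defn}
A \emph{wall} of $C$ consists of real analytic maps $g,x,x'$ from an open ball $D\subset\R^{K-1}$ to $\R^K$, such that $g$ is an immersion and, at each point of $D$, $x$ and $x'$ are distinct elements of $\M_C(g)$. Its jumps are the values of $x-x'$. The wall is a \emph{mirror} if, for some twin mode $n$ of $C$, one has $x'=R_nx$ and $(n,g)=0$ on $D$.
\end{defn}

Thus a wall is a piece of a first-order phase boundary. For $K=1$ the ball $D$ is a point.

\section{Main Results}

\subsection{The inf-sup formula for general spins}

\begin{thm}\label{thm:general}
Let $\rho$ be a probability measure on $[-1,1]$ that is not a point mass.
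\begin{itemize}
\item[(a)] For every splitting and every field, $P_\Delta(g)=\sup_y\inf_z\Phi(z,y)\le U(g)$.
\item[(b)] A splitting $(A,B)$ is exact if and only if the set $B\M_A(g)$ is convex for every $g$.
\item[(c)] If $\Delta$ is irreducible and has eigenvalues of both signs, then for all large enough $\beta$ no splitting of $\beta\Delta$ is exact.
\end{itemize}
\end{thm}

Part (a) is the known minimax principle \cite{Bog,BP}, and for the spectral splitting the inequality is \cite[Lemma 4.1]{CMO}. The reverse inequality is derived in \cite[Lemma 4.2]{CMO} by evaluating the variational function at a critical point. However, the inf-sup need not be a critical value, because the inner supremum may have several maximizers. The central limit theorems of \cite{CMO} are based on the formula for $P_\Delta$ and do not use this step.

\begin{ex}
Take Ising spins, $(\alpha_1,\alpha_2)=(\frac15,\frac45)$, $J_{11}=J_{22}=0$, $J_{12}=\frac52$ and $g=0$. Then $\Delta\preceq\al$, and $I(x)\ge x^2/2$ gives $P_\Delta(0)=0$. For the spectral splitting, $\sup_y\Phi(z,y)$ is convex and even in $z$, so it is minimal at $z=0$. Hence
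\[
U(0)=\sup_{s\in\R}\Big[-\frac25s^2+\frac15\log\cosh2s+\frac45\log\cosh\frac s2\Big]>0,
\]
because the bracket equals $s^2/10+O(s^4)$.
\end{ex}

\subsection{Classification for Ising spins}

For $\lambda\ge1$ let
\begin{equation}
\kappa(\lambda)=\frac{\lambda(3-2\lambda)}{4\lambda-3}.
\end{equation}
One has $\kappa\le1$, and $\kappa(\lambda)\ge0$ exactly when $\lambda\le\frac32$. If the twin modes of $\Delta$ have disjoint supports, we set $\kappa_p=\kappa(\lambda)$ when $p$ lies in the support of a twin mode of strength $\lambda$, and $\kappa_p=1$ otherwise.

\begin{thm}\label{thm:class}
Consider Ising spins. Let $\Delta$ be irreducible and let $(A,B)$ be a splitting with $B\ne0$. The splitting is exact if and only if the following three conditions hold.
\begin{itemize}
\item[(i)] The twin modes of $\Delta$ have pairwise disjoint supports and strengths at most $\frac32$.
\item[(ii)] $Bn=0$ for every twin mode $n$ of $\Delta$.
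\item[(iii)] $(y,Ay)\le\sum_p\alpha_p\kappa_py_p^2$ for every $y$ orthogonal to all twin modes of $\Delta$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor}
Consider Ising spins, and let $\Delta$ be irreducible and not positive semidefinite.
\begin{itemize}
\item[(a)] The spectral splitting is exact if and only if {\rm(i)} holds and {\rm(iii)} holds with $A=\Delta_+$.
\item[(b)] An exact splitting exists if and only if {\rm(i)} holds and {\rm(iii)} holds with $\Delta$ in place of $A$.
\item[(c)] Suppose that the $\alpha_p$ are pairwise distinct. The spectral splitting is exact if and only if $\Delta_+\preceq\al$. An exact splitting exists if and only if $\Delta\preceq\al$, that is, if and only if the phase is unique in every field.
\end{itemize}
\end{cor}

The spectral splitting respects the blocks of $\Delta$, and it is exact on positive semidefinite blocks. So Corollary \ref{cor}(a) decides, for every Ising model, whether the formula of \cite{CMO} holds in all fields.

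\begin{ex}
Consider the bipartite Ising ferromagnet, with $J_{11}=J_{22}=0$, $J_{12}=\beta>0$ and $\alpha_1+\alpha_2=1$. All entries of $\Delta_+$ equal $\beta\alpha_1\alpha_2/2$, so $\Delta_+\preceq\al$ means $\beta\le2$. If $\alpha_1\ne\alpha_2$, the spectral splitting is therefore exact if and only if $\beta\le2$. This is strictly below the critical point $\beta_c=(\alpha_1\alpha_2)^{-1/2}$. If $\alpha_1=\alpha_2$ and $\beta>\beta_c=2$, then $e_1+e_2$ is a twin mode of strength $\beta/2$, and $\Delta_+$ vanishes on its orthogonal complement. For equal sizes the spectral splitting is thus exact if and only if $\beta\le3$.
\end{ex}

The constants have a classical meaning. The value $\lambda=\frac32$ is the tricritical point of the Curie-Weiss model in a two-valued random field \cite{Ah}, and $\kappa$ describes the tricritical condition of the mean-field metamagnet \cite{KC}.

\subsection{Rigidity of phase boundaries}

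\begin{thm}\label{thm:rigid}
Consider Ising spins, and let $C$ be an irreducible symmetric matrix of any signature. Every wall of $C$ is a mirror or has jumps that span $\R^K$.
\end{thm}

In particular, suppose that $C$ is irreducible and the species have distinct sizes. Then every nonzero linear combination of the magnetizations jumps at almost every point of every wall.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:general}}

Since $A\succeq0$, we have $\frac12(x,Ax)=\max_y[(Ay,x)-\frac12(y,Ay)]$. By Legendre duality,
\begin{equation}\label{eq:psi}
\begin{split}
\psi(z):=\sup_y\Phi(z,y)&=\tfrac12(z,Bz)+P_A(g-Bz)\\
&=\max_x\Big[(g,x)-F_\Delta(x)+\tfrac12\big(x-z,B(x-z)\big)\Big],
\end{split}
\end{equation}
and the last maximum is attained exactly on $\M_A(g-Bz)$. In particular $U(g)\ge P_\Delta(g)$.

The function $\psi$ is convex, depends only on $Bz$, and is coercive on the range of $B$. It therefore has minimizers, and they are characterized by
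\begin{equation}\label{eq:min}
Bz\in\conv B\M_A(g-Bz).
\end{equation}
We claim that, for a minimizer $z$,
\begin{equation}\label{eq:crit}
U(g)=P_\Delta(g)\quad\Longleftrightarrow\quad Bz\in B\M_A(g-Bz).
\end{equation}
If $Bz=Bx$ with $x\in\M_A(g-Bz)$, then \eqref{eq:psi} gives $\psi(z)=(g,x)-F_\Delta(x)\le P_\Delta(g)$. Conversely, suppose that $\psi(z)=P_\Delta(g)$, and insert $\mu\in\M_\Delta(g)$ in \eqref{eq:psi}. We find that $B(\mu-z)=0$ and that $\mu$ attains the maximum. This proves \eqref{eq:crit}.

If all the sets $B\M_A(g')$ are convex, then \eqref{eq:min} and \eqref{eq:crit} give exactness. Conversely, take any $g'$ and any $z\in\conv\M_A(g')$. Then $z$ satisfies \eqref{eq:min} for the field $g=g'+Bz$, so exactness forces $Bz\in B\M_A(g')$. This proves (b).

The phases of the zero matrix are unique, so the splitting $(0,B)$ of $-B$ is exact. Hence $\inf_z\Phi(z,y)=-\frac12(y,Ay)+P_{-B}(g+Ay)$. Taking the supremum over $y$ gives $P_\Delta(g)$ and completes (a). For (c) we use the following lemma.

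\begin{lemma}\label{lem:freeze}
Let $v_\rho=\sup\Lambda''$. If $(A,B)$ is exact and $v_\rho A_{pp}>\alpha_p$, then $Be_p=0$.
\end{lemma}

\begin{proof}
Let $[s_-,s_+]$ be the convex hull of the support of $\rho$. Since $I''(\Lambda'(u))=1/\Lambda''(u)$, there is an interval $[a,b]\subset(s_-,s_+)$, with $a<b$, on which $\alpha_pI''<A_{pp}$. By the second order condition, no phase of $A$ has $x_p\in(a,b)$. Moreover, a phase $x$ maximizes $m\mapsto(g+Ax,m)-F_0(m)$, because $A\succeq0$. Thus $x_q=\Lambda'((g+Ax)_q/\alpha_q)$ for all $q$.

Fix $\varepsilon>0$, and fix $g_q$ for $q\ne p$ so large that every phase has $|x_q-s_+|\le\varepsilon$ for $q\ne p$, whatever the value of $g_p$. Consider the set of values of $g_p$ that admit a phase with $x_p\le a$, and the set of those that admit a phase with $x_p\ge b$. Both are closed and nonempty, and they cover $\R$, so they intersect. At a common point, $B\M_A(g)$ lies in the union of the $O(\varepsilon)$-neighbourhoods of
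\[
\{w+tBe_p:t\le a\}\quad\text{and}\quad\{w+tBe_p:t\ge b\},\qquad w=s_+\sum_{q\ne p}Be_q,
\]
and it meets both. If $Be_p\ne0$ and $\varepsilon$ is small, these neighbourhoods are disjoint. This contradicts (b).
\end{proof}

Let $(A,B)$ be an exact splitting of $\beta\Delta$, and put $T=\{p:v_\rho A_{pp}>\alpha_p\}$. If $T$ contains every species, then $B=0$, which is impossible since $\Delta$ has a negative eigenvalue. If $T$ is empty, then $\beta\lambda_{\max}(\Delta)\le\operatorname{tr}A\le\sum_p\alpha_p/v_\rho$. Otherwise, irreducibility gives $p\in T$ and $q\notin T$ with $\Delta_{pq}\ne0$. Since $Ae_p=\beta\Delta e_p$,
\[
\beta^2\Delta_{pq}^2=A_{pq}^2\le A_{pp}A_{qq}\le\beta\Delta_{pp}\,\alpha_q/v_\rho .
\]
In both of the last two cases $\beta$ is bounded in terms of $\rho$, $\al$ and $\Delta$. This proves (c).\qed

\subsection{Proof of Theorem \ref{thm:rigid}}

Consider a wall whose jumps $v=x-x'$ do not span $\R^K$. Let $S=\{p:v_p\not\equiv0\}$ and $d=|S|$. By analyticity we may shrink $D$ so that $v_p$ has no zeros for $p\in S$. This does not change the span of the jumps, and identities proved on the smaller ball extend to $D$. Define
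\[
\delta_p=\arctanh x_p-\arctanh x'_p,\qquad s_p=x_p+x_p',\qquad w_p=\log\frac{1-x_p^2}{1-x_p'^2}.
\]

\textbf{Step 1: the equations of coexistence.}
From $\nabla F_C(x)=\nabla F_C(x')=g$ we obtain
\begin{equation}\label{eq:one}
\al\delta=Cv .
\end{equation}
The two phases give the same value, so $F_C(x)-F_C(x')=\frac12(\nabla F_C(x)+\nabla F_C(x'),v)$. The quadratic part cancels in this identity, and \eqref{eq:I} turns the rest into
\begin{equation}\label{eq:two}
\sum_{p\in S}\alpha_p(\delta_ps_p+w_p)=0.
\end{equation}
The addition formula $\tanh\delta_p=v_p/(1-x_px_p')$ gives, for $p\in S$,
\begin{equation}\label{eq:three}
s_p^2=v_p^2+4-4v_p\coth\delta_p=(2-v_p)^2\,\frac{Z_p-\theta_p}{Z_p-1},\qquad Z_p=e^{2\delta_p},\quad\theta_p=\Big(\frac{2+v_p}{2-v_p}\Big)^2 .
\end{equation}

Let $a$ be the dimension of the span of the jumps, which is a subspace of $\R^S$. For $q\notin S$, equation \eqref{eq:one} gives $(Cv)_q=0$. If $a=d$, then $C_{qp}=0$ for all $p\in S$ and $q\notin S$, so irreducibility forces $d=K$, contrary to our assumption. Hence $1\le a\le d-1$. Let $\xi_1,\dots,\xi_a$ be the coordinates of $v$ in a basis of this span. By \eqref{eq:one}, for $p\in S$ both $v_p$ and $\delta_p$ are nonzero linear forms in $\xi$.

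\textbf{Step 2: equality in Ax's bound.}
Since $g=\nabla F_C(x)$ is an immersion, so is $x$. Hence $(x_p)_{p\in S}$ has rank at least $(K-1)-(K-d)=d-1$. For $p\in S$, the numbers $r_\pm=e^{w_p/2\pm\delta_p}=(1\pm x_p)/(1\pm x_p')$ are distinct and satisfy
\[
x_p'=\frac{2-r_+-r_-}{r_+-r_-},\qquad x_p=r_+(1+x_p')-1 .
\]
So $x_p$ is an analytic function of $(\delta_p,w_p)$, and $(\delta_p,w_p)_{p\in S}$ also has rank at least $d-1$.

Choose a basis $\delta_{p_1},\dots,\delta_{p_k}$ of the $\Q$-span of $(\delta_p)_{p\in S}$ modulo constants. Complete it with $w_{q_1},\dots,w_{q_j}$ to a basis of the $\Q$-span of $(\delta_p,w_p)_{p\in S}$ modulo constants. Put $E_0=\R(\xi,e^{\delta_{p_1}},\dots,e^{\delta_{p_k}})$. For $p\in S$, the function $e^{\delta_p}$ is algebraic over $E_0$. By \eqref{eq:three}, so are $s_p$, $x_p$, $x_p'$ and $e^{w_p}$. The $k+j$ basis functions and their exponentials are therefore algebraic over $E_0(w_{q_1},\dots,w_{q_j})$, a field with $a+k+j$ generators. Theorem \ref{thm:ax} gives
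\[
a+k+j\ \ge\ k+j+d-1 .
\]
It follows that $a=d-1$ and that the functions
\begin{equation}\label{eq:indep}
\xi_1,\dots,\xi_a,\quad e^{\delta_{p_1}},\dots,e^{\delta_{p_k}},\quad w_{q_1},\dots,w_{q_j}
\end{equation}
are algebraically independent over $\R$.

In particular, no nonzero linear form in $\xi$ is constant. So each $\delta_p$, $p\in S$, is a nonzero rational combination of the $\delta_{p_i}$, with no constant term. For a suitable integer $m\ge1$, the functions $Y_i=e^{\delta_{p_i}/m}$ then satisfy $Z_p=Y^{\nu_p}$ with $\nu_p\in\mathbb Z^k\setminus\{0\}$. Let $E=\R(\xi,Y)$, a field of rational functions in $a+k$ independent variables.

By the choice of the basis, $\sum_{p\in S}\alpha_pw_p=\sum_ic_iw_{q_i}+\ell$, where the $c_i$ are real and $\ell$ is an affine function of $\xi$. Equation \eqref{eq:two} shows that $\sum_ic_iw_{q_i}$ is algebraic over $E$. By the independence of \eqref{eq:indep}, all $c_i$ vanish. Thus
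\begin{equation}\label{eq:four}
\sum_{p\in S}\alpha_p\delta_ps_p\in E .
\end{equation}

\textbf{Step 3: cancellation of the square roots.}
We work in the unique factorization domain $\mathcal R=\R(\xi)[Y_1^{\pm1},\dots,Y_k^{\pm1}]$, whose fraction field is $E$. By \eqref{eq:three}, modulo nonzero squares of $E$, the element $s_p^2$ equals
\[
T_p=(Z_p-1)(Z_p-\theta_p)=Z_p^2-(1+\theta_p)Z_p+\theta_p .
\]
Each of the two factors is a nonunit. Each is squarefree, since one of its derivatives $Y_i\partial_{Y_i}$ is a unit. They are coprime because $\theta_p\ne1$. Therefore $T_p$ is a squarefree nonunit of $\mathcal R$, and it is not a square in $E$.

Square roots of elements in distinct classes of $E^*/E^{*2}$ are linearly independent over $E$. Group the indices $p\in S$ according to the class of $T_p$. By \eqref{eq:four}, the sum of $\alpha_p\delta_ps_p$ over each group vanishes. Each term is nonzero, so each group has at least two elements.

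Let $p$ and $q$ be in the same group. Then $T_q$ is $T_p$ times a unit, that is, times a monomial in $Y$ with coefficient in $\R(\xi)$. Each of them has exactly three terms. Comparing exponents gives $\nu_q=\epsilon\nu_p$ with $\epsilon=\pm1$, and comparing coefficients then gives $\theta_q=\theta_p^{\epsilon}$. Since $|v_p|,|v_q|<2$, this means
\begin{equation}\label{eq:five}
\delta_q=\epsilon\delta_p,\qquad v_q=\epsilon v_p .
\end{equation}
So $a$ is at most the number of groups, which is at most $d/2$. As $a=d-1\ge1$, we conclude that $d=2$. Write $S=\{p,q\}$.

\textbf{Step 4: the mirror.}
Equations \eqref{eq:three} and \eqref{eq:five} give $s_q^2=s_p^2\not\equiv0$, while the vanishing of the sum over the group gives $\alpha_ps_p=-\epsilon\alpha_qs_q$. Hence $\alpha_p=\alpha_q$ and $s_q=-\epsilon s_p$. Together with \eqref{eq:five}, this yields $x_p'=-\epsilon x_q$ and $x_q'=-\epsilon x_p$. In other words, $x'=R_nx$ with $n=e_p+\epsilon e_q$.

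Since $v=v_pn$ and $\delta=\delta_pn$, equation \eqref{eq:one} reads $Cn=(\delta_p/v_p)\al n$. Here $\delta_p/v_p>1$, because $I''>1$ away from $0$. Thus $n$ is a twin mode. Finally, $g=\nabla F_C(R_nx)=R_n\nabla F_C(x)=R_ng$, so $(n,g)=0$.\qed

\subsection{Proof of Theorem \ref{thm:class}}

By Lemma \ref{lem:walls}(a) the sets $\M_A(g)$ are finite. So Theorem \ref{thm:general}(b) takes the form
\begin{equation}\label{eq:jumps}
(A,B)\text{ is exact}\quad\Longleftrightarrow\quad\text{every jump of $A$ lies in }\ker B .
\end{equation}
Since $I$ is even, we may change the sign of any species, conjugating $A$, $B$ and $\Delta$ accordingly.

Both implications use the following reduction. Suppose that the species are partitioned into classes $Q$, that $\alpha_p=\alpha_Q$ on each class, and that
\begin{equation}\label{eq:classes}
A(e_p-e_q)=\lambda_Q\alpha_Q(e_p-e_q)\qquad\text{for all }p,q\in Q,
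\end{equation}
with $\lambda_Q>1$ when $|Q|\ge2$. Let $V$ be the span of these differences. Then $V^\perp$ consists of the vectors $y$ that are constant on each class, with value $y_Q$ on $Q$. For $y\in V^\perp$ and $z\in V$,
\begin{equation}\label{eq:decomp}
F_A(y+z)=\sum_Q\alpha_Q\sum_{p\in Q}\Big[I(y_Q+z_p)-\frac{\lambda_Q}2z_p^2\Big]-\frac12(y,Ay).
\end{equation}
On a class with one element, $z_p=0$.

\textbf{Sufficiency.}
Assume (i)--(iii). After changes of sign, the twin modes have the form $e_p-e_q$. By (ii), their supports and the remaining singletons form a partition satisfying \eqref{eq:classes}, and $V\subset\ker B$.

Fix $g$ and minimize $F_A(y+z)-(g,y+z)$ over $z\in V$ first. With the function $\gamma_{\lambda,b}$ of Lemma \ref{lem:pair}, the result is
\[
\sum_{Q=\{p\}}\alpha_QI(y_Q)+\sum_{Q=\{p,q\}}2\alpha_Q\gamma_{\lambda_Q,b_Q}(y_Q)-\frac12(y,Ay)-(g,y),\qquad b_Q=\frac{g_p-g_q}{2\alpha_Q}.
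\]
The functions $I(y)-y^2/2$ and $\gamma_{\lambda_Q,b_Q}(y)-\kappa(\lambda_Q)y^2/2$ are strictly convex on $(-1,1)$. By (iii), the whole expression is strictly convex in $y$. All phases in the field $g$ therefore have the same projection on $V^\perp$. So all jumps of $A$ lie in $V\subset\ker B$, and \eqref{eq:jumps} gives exactness.

\textbf{Necessity.}
Assume that the splitting is exact. Let $\mathcal N$ be the set of twin modes of $\Delta$ that lie in $\ker B$, and let $V$ be its span.

\emph{Step 1: every jump of $A$ lies in $V$.}
Let $T$ be a block of $A$. If $B$ vanished on $\R^T$, then $\Delta$ would not couple $T$ to its complement. Irreducibility would then force $T=\{1,\dots,K\}$ and $B=0$. Hence $\R^T\not\subset\ker B$.

The jumps of the block, extended by zero, are jumps of $A$, and they lie in $\ker B$ by \eqref{eq:jumps}. So no wall of the block has jumps spanning $\R^T$. By Theorem \ref{thm:rigid}, each wall of the block is a mirror. Its twin mode $n$ is proportional to a jump, so $Bn=0$. Then $\Delta n=An$, and $n\in\mathcal N$. By Lemma \ref{lem:walls}(b), all jumps of the block lie in $V$. Every jump of $A$ is a sum of jumps of blocks, and the claim follows.

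\emph{Step 2: the structure of $\mathcal N$.}
The vectors $e_p+e_q$ and $e_p-e_q$ cannot both belong to $\mathcal N$. Otherwise $\R^{\{p,q\}}$ would be invariant under $\Delta$ and contained in $\ker B$, which forces $K=2$ and $B=0$.

Suppose that $e_p+\epsilon e_q$ and $e_q+\epsilon'e_r$ belong to $\mathcal N$, with $p\ne r$. They are non-orthogonal eigenvectors of $\Delta$, so they have the same strength. It follows that $e_p-\epsilon\epsilon'e_r\in\mathcal N$. Consequently, after changes of sign, there is a partition satisfying \eqref{eq:classes} such that $\mathcal N$ consists of the differences $e_p-e_q$ within the classes.

\emph{Step 3: convexity.}
For $y\in V^\perp\cap[-1,1]^K$, let $G(y)=\min_{z\in V}F_A(y+z)$. By \eqref{eq:decomp},
\begin{equation}\label{eq:G}
G(y)=\sum_Q|Q|\,\alpha_Q\Gamma_Q(y_Q)-\frac12(y,Ay).
\end{equation}
Here $\Gamma_Q=I$ if $|Q|=1$, $\Gamma_Q=\gamma_{\lambda_Q,0}$ if $|Q|=2$, and $\Gamma_Q$ is the function of Lemma \ref{lem:triple} with $m=|Q|$ and $\lambda=\lambda_Q$ if $|Q|\ge3$.

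For $g\in V^\perp$, the maximizers of $(g,y)-G(y)$ are the projections of the phases of $A$. By Step 1 there is only one. Now let $y$ be a point of the open cube in $V^\perp$, and let $g\in V^\perp$ be a subgradient at $y$ of the convex envelope of $G$. Then $y$ lies in the convex hull of the maximizers for $g$, so it is the maximizer. Thus $G$ has a supporting affine function at every such point, and $G$ is convex on the open cube.

Since $A\succeq0$, equation \eqref{eq:G} shows that each $\Gamma_Q$ is convex. Lemma \ref{lem:triple} gives $|Q|\le2$, and Lemma \ref{lem:pair}(b) gives $\lambda_Q\le\frac32$. Evaluate the Hessian of $G$ at $y_Q=0$ on the singletons, and let $y_Q\uparrow(1-1/\lambda_Q)^{1/2}$ on the pairs. By Lemma \ref{lem:pair}(b),
\begin{equation}\label{eq:iii}
(\eta,A\eta)\le\sum_p\alpha_p\kappa_p\eta_p^2\qquad\text{for all }\eta\in V^\perp,
\end{equation}
where for the moment the $\kappa_p$ are defined using $\mathcal N$.

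\emph{Step 4: $\mathcal N$ contains every twin mode.}
Let $n$ be a twin mode of $\Delta$, with strength $\lambda$, and let $\eta$ be its projection on $V^\perp$. Both $\Delta$ and $\al$ commute with this projection, so $\Delta\eta=\lambda\al\eta$. Since $\Delta\preceq A$ and $\kappa_p\le1$, inequality \eqref{eq:iii} gives $\lambda(\eta,\al\eta)\le(\eta,\al\eta)$. Hence $\eta=0$, so $n\in V\subset\ker B$. Conditions (i)--(iii) follow.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
Every splitting has $B\ne0$. A twin mode is an eigenvector of $\Delta$ with positive eigenvalue, so (ii) is automatic for the spectral splitting. This proves (a).

The condition in (b) is necessary because $\Delta\preceq A$. Conversely, assume it, and let $V$ be the span of the twin modes. Both $\Delta$ and $\diag(\alpha_p\kappa_p)$ preserve $V$ and $V^\perp$. Define $A=\Delta$ on $V$ and $A=\diag(\alpha_p\kappa_p)$ on $V^\perp$. Then $(A,A-\Delta)$ is a splitting that satisfies (i)--(iii).

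In (c) there are no twin modes, so (a) and (b) give the two matrix inequalities. If $\Delta\preceq\al$, then $F_\Delta$ is strictly convex and the phase is always unique. Otherwise $0$ does not minimize the even function $F_\Delta$, and two opposite phases coexist at $g=0$.
\end{proof}

\section{Conclusion}

For Ising spins we have determined when the inf-sup formula gives the pressure in all fields, for every splitting of an irreducible interaction. With a nonzero repulsive part, this requires every first-order boundary of the attractive part to be a mirror. The threshold $\frac32$ marks the point where a symmetric pair of species develops a boundary of another kind.

Two questions remain. For spin laws other than the Ising one, we have the criterion and the low temperature failure of Theorem \ref{thm:general}, but no explicit classification. Such a classification would call for an analogue of Theorem \ref{thm:rigid}, whose proof uses the algebraic form of $\tanh$. Moreover, our splittings do not depend on the field. In a prescribed field, validity is characterized by \eqref{eq:crit}, and it would be interesting to describe explicitly the fields in which some splitting gives the pressure.

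\appendix
\section{Technical tools}

Throughout the Appendix the spins are Ising. We use the following case of \cite[Theorem 3]{Ax}.

\begin{thm}[Ax]\label{thm:ax}
Let $y_1,\dots,y_l$ be real analytic functions on an open ball, linearly independent over $\Q$ modulo constants, whose Jacobian matrix has generic rank $r$. Then the field $\R(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})$ has transcendence degree at least $l+r$ over $\R$.
\end{thm}

We also use the o-minimality of the real field with exponentiation and restricted analytic functions, and its analytic cell decomposition \cite{vdDM}. The graph of $g\mapsto\M_C(g)$ is definable in this structure. We need three standard consequences: an infinite definable set contains a nonconstant analytic arc; a definable family of nonempty sets has a definable selection; and a definable map on an open ball is analytic on some smaller ball.

\begin{lemma}\label{lem:walls}
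Let $C$ be a symmetric matrix.
\begin{itemize}
\item[(a)] The set $\M_C(g)$ is finite for every $g$.
\item[(b)] Every jump of $C$ is a linear combination of jumps of walls.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We follow the argument of \cite{Wang}. Suppose that $\M_C(g)$ contains a nonconstant analytic arc $x$. Put $u_p=\arctanh x_p$, so that $u=\al^{-1}(g+Cx)$. Let $u_{p_1},\dots,u_{p_k}$, with $k\ge1$, be a basis of the $\Q$-span of the $u_p$ modulo constants. All the $x_p=\tanh u_p$, and hence all the $u_p$, are algebraic over $\R(e^{u_{p_1}},\dots,e^{u_{p_k}})$. This field has transcendence degree at most $k$, whereas Theorem \ref{thm:ax} requires at least $k+1$.

(b) Suppose that $(c,\cdot)$ is not constant on $\M_C(g_0)$. It suffices to find a wall on which $(c,x-x')\ne0$. By (a), we can choose $t$ strictly between the minimum and the maximum of $(c,\cdot)$ on $\M_C(g_0)$ and different from all its values there. Since the graph of $\M_C$ is closed, there is an open ball around $g_0$ in which no phase has $(c,x)=t$. Let $G^\pm$ be the set of fields in this ball that admit a phase with $\pm((c,x)-t)>0$. These two sets are relatively closed and cover the ball.

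Fix a small $s>0$. By monotonicity of $\partial P_C$, every phase at $g_0+sc$ has $(c,x)\ge\max_{\M_C(g_0)}(c,\cdot)$. Hence $g_0+sc\notin G^-$, and likewise $g_0-sc\notin G^+$. The same holds at $g_0+\eta\pm sc$ for all small $\eta\in c^\perp$. The segment joining these two points therefore meets $G^+\cap G^-$.

Select definably a number $\tau(\eta)$ and phases $x(\eta),x'(\eta)$ in the field $g_0+\eta+\tau(\eta)c$, with $(c,x)>t>(c,x')$. On a smaller ball of $c^\perp$ these maps are analytic, and they form the required wall.
\end{proof}

\begin{lemma}\label{lem:pair}
For $\lambda>1$ and $b\in\R$, let $y_c=(1-1/\lambda)^{1/2}$ and
\[
\gamma_{\lambda,b}(y)=\min_{|z|\le1-|y|}\Big[\frac{I(y+z)+I(y-z)}2-\frac\lambda2z^2-bz\Big],\qquad|y|<1 .
\]
\begin{itemize}
\item[(a)] If $\lambda\le\frac32$, then $\gamma_{\lambda,b}(y)-\kappa(\lambda)y^2/2$ is strictly convex.
\item[(b)] The function $\gamma_{\lambda,0}$ is analytic on $(-y_c,y_c)$, and $\gamma_{\lambda,0}''(y)\to\kappa(\lambda)$ as $y\uparrow y_c$.
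\end{itemize}
\end{lemma}

\begin{proof}
By symmetry assume $b\ge0$. Write $\gamma=\gamma_{\lambda,b}$, $\kappa=\kappa(\lambda)$ and $j=\frac12(I(y+z)+I(y-z))$. All even derivatives of $I$ of order at least two are positive. Hence $\partial_zj/z$ increases strictly from $I''(y)$ to $+\infty$ on $0<z<1-|y|$, and $\partial_z^2j>\partial_zj/z$ there.

It follows that there is a unique nonnegative minimizer $z=z(y)$. It vanishes exactly when $b=0$ and $|y|\ge y_c$. Otherwise it is the unique positive solution of $\partial_zj=\lambda z+b$, and $\partial_z^2j>\lambda$ at that point. Thus $z(y)$ is continuous, it is analytic where it is positive, and $\gamma$ is $C^1$. For $b=0$ and $|y|>y_c$ we have $\gamma''=I''>\lambda>\kappa$.

Now suppose $z>0$, and set
\[
t=y^2-y_c^2,\qquad\omega=t+z^2,\qquad\chi=1-y^2-z^2=\frac1\lambda-\omega .
\]
Implicit differentiation gives $\gamma''=\partial_y^2j-(\partial_y\partial_zj)^2/(\partial_z^2j-\lambda)$. Using $1/I''(y\pm z)=\chi\mp2yz$, we obtain
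\begin{equation}\label{eq:gpp}
\gamma''=\frac{\omega}{\chi\omega+4y^2z^2}.
\end{equation}
The denominator equals $(\chi^2-4y^2z^2)(\partial_z^2j-\lambda)/\lambda$ and is positive. Furthermore,
\[
\partial_zj=\frac12\arctanh\frac{2z}{1-y^2+z^2}\ge\lambda z .
\]
Since $r\coth r<1+r^2/3$ for $r>0$, this implies
\begin{equation}\label{eq:coth}
1-y^2+z^2\le2z\coth(2\lambda z)<\frac1\lambda+\frac{4\lambda}3z^2,\qquad\text{so that}\qquad\omega>\Big(2-\frac{4\lambda}3\Big)z^2 .
\end{equation}
From $1-\kappa/\lambda=6\lambda y_c^2/(4\lambda-3)$ and $\omega^2-4tz^2=(t-z^2)^2$ we get the identity
\[
\omega-\kappa\,(\chi\omega+4y^2z^2)=\kappa\,(t-z^2)^2+\frac{6\lambda y_c^2}{4\lambda-3}\Big[\omega-\Big(2-\frac{4\lambda}3\Big)z^2\Big].
\]
If $\lambda\le\frac32$, then $\kappa\ge0$, and the right-hand side is positive by \eqref{eq:coth}. So $\gamma''>\kappa$ outside at most two points. Since $\gamma$ is $C^1$, this proves (a).

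If $b=0$, the first inequality in \eqref{eq:coth} is an equality. As $y\uparrow y_c$ we have $z\to0$, so $\omega/z^2\to2-\frac{4\lambda}3$ and $\chi\to1/\lambda$. Substituting in \eqref{eq:gpp} proves (b).
\end{proof}

\begin{lemma}\label{lem:triple}
For $m\ge3$ and $\lambda>1$, the function
\[
\Gamma(y)=\min\Big\{\frac1m\sum_{i=1}^m\Big[I(y+z_i)-\frac\lambda2z_i^2\Big]\ :\ \sum_{i=1}^mz_i=0\Big\}
\]
is not convex on $(-1,1)$.
\end{lemma}

\begin{proof}
Put $f(x)=I(x)-\lambda x^2/2$ and $y_c=(1-1/\lambda)^{1/2}$. Then $\Gamma(y)-\lambda y^2/2$ is the minimum of $\frac1m\sum_if(x_i)$ over the points $x\in[-1,1]^m$ with mean $y$. Every minimizer lies in the open cube, so the numbers $f'(x_i)$ have a common value.

Suppose that $\Gamma$ is convex. Shifting all coordinates of a minimizer by the same amount gives a smooth function that touches $\Gamma$ from above at $y$. Hence $\Gamma$ is differentiable, and
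\begin{equation}\label{eq:mult}
f'(x_i)=\Gamma'(y)-\lambda y\qquad\text{for every minimizer $x$ at $y$ and every $i$.}
\end{equation}

Let $Y$ be the set of $y\in[y_c,1)$ for which $(y,\dots,y)$ is a minimizer. It is closed in $[y_c,1)$. Since $f$ is strictly convex on $[y_c,1]$, the set $Y$ contains all $y$ close to $1$. It does not contain $y_c$. Indeed, $f''(y_c)=0$ and $f'''(y_c)>0$, so the perturbation $s(1-m,1,\dots,1)$ changes $\sum_if(x_i)$ by
\[
\tfrac16f'''(y_c)(m-1)\big(1-(m-1)^2\big)s^3+O(s^4),
\]
which is negative for small $s>0$. Thus $y_*=\min Y>y_c$.

For $y\in(y_c,y_*)$, strict convexity shows that every minimizer has a coordinate at most $y_c$. Letting $y\uparrow y_*$, we obtain a minimizer $x^*$ at $y_*$ with the same property. By \eqref{eq:mult}, $f'(x_i^*)=f'(y_*)$ for all $i$. Since $f'$ is strictly increasing on $[y_c,1)$, all $x_i^*$ are at most $y_*$. The mean of $x^*$ is then strictly smaller than $y_*$, a contradiction.
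\end{proof}

\end{document}
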